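# Stable Galerkin Reduced Order Models of Optimal Size for the Generalized $\ell_1$-Merit Function SQP Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many vectors must be added to a snapshot basis to make a Galerkin reduced order model stable. For every invertible Jacobian, every space of dimension $r$ lies in a space of dimension at most $3r$ on which the reduced Jacobian retains one fifth of the full order inf-sup constant. Dimension $2r$ suffices if one accepts the loss of a factor $\kappa$, the condition number. For block diagonal bases with $q$ blocks, dimension $(q+1)r$ suffices, with a loss of order $\kappa^q$. All these dimensions and powers of $\kappa$ are optimal. With two or more blocks, no dimension independent of $\kappa$ keeps the loss bounded. We also show that state, adjoint, sensitivity and pressure supremizer snapshots can give a singular reduced Jacobian for the Boussinesq equations. After stabilization, the SQP method of Grundvig and Heinkenschloss converges without any assumptions on the reduced models.

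## 1 Introduction

We determine by how much a Galerkin reduced order model (ROM) must be enlarged to inherit the stability of the equation it approximates. The question arises for problems

$$\min_{x\in\mathbb R^n}\ f(x)=\widehat f(y(x);x)\quad\text{s.t.}\quad c(x)=\widehat c(y(x);x)=0\in\mathbb R^m,\tag{1.1}$$

in which the state $y(x)$ solves a large system $R(y;x)=0$, the full order model (FOM).

Grundvig and Heinkenschloss [1] solve (1.1) by a line-search sequential quadratic programming (SQP) method that replaces $f,c$ by models $m_k,h_k$. Their theory requires that the Lipschitz constants of the model gradients and the constants in the error bounds be uniform in $k$. In their Boussinesq example, the models come from Galerkin projection onto states, adjoints and sensitivities. The basis is block diagonal in velocity, pressure and temperature, and pressure supremizers are added for stability.

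The usual route to uniform constants is a lower bound for the inf-sup constant, that is, the smallest singular value, of the reduced Jacobian. We show that this basis does not provide one. One could add supremizers for the entire Jacobian. In a Galerkin method, however, each new test vector is also a trial vector, which needs a test vector of its own. *Can this process be closed with a number of vectors proportional to the size of the basis, and can the basis remain block diagonal?*

Let the FOM Jacobian have inf-sup constant $\sigma$ and condition number $\kappa$, and let the given basis have $r$ vectors. The table gives the best inf-sup constant that can be guaranteed after enlarging the basis to at most $d$ vectors.

| Enlarged basis | Size | Best guaranteed inf-sup constant |
|---|---|---|
| unstructured | $d<2r$ | $0$ |
| unstructured | $2r\le d<3r$ | between $\sigma/(8\kappa)$ and $\sigma/\kappa$ |
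| unstructured | $d\ge3r$ | between $\sigma/5$ and $\sigma$ |
| $q$ blocks | $d<(q+1)r$ | $0$ |
| $q$ blocks | $d=(q+1)r$ | between $c_q\sigma/\kappa^q$ and $\sigma/\kappa^q$ |
| $q\ge2$ blocks, $r\ge2$ | any fixed $d$ | $o(1)\,\sigma$ as $\kappa\to\infty$ |

No symmetry, coercivity or approximation property is assumed. The lower bounds are independent of $r$ and of the FOM dimension.

Earlier stability results are of three kinds. Pressure supremizers [2, 3] control the divergence constraint, but not the convective part of the Jacobian. Galerkin methods for noncoercive problems are stable if the space is sufficiently rich [4, 5] or compatible with a T-coercivity operator [6], and a snapshot space need not be either. Petrov–Galerkin methods [7, 8] obtain stability from a separate test space, and so give up the common space for state and adjoint used in [1]. We know of no earlier result that stabilizes an arbitrary Galerkin space for a general operator with $O(r)$ vectors.

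Our proofs use the maximum volume principle of [9]; see also [10, 11]. The closest uses of it are by Schork and Gondzio [10], who bound the entries of an inverse submatrix and of its Schur complement together, and by Mehrmann and Poloni [12], who bound the entries of symmetric principal pivot transforms. These works select index sets, and the resulting spectral norm bounds depend on the dimension. We maximize over subspaces, which removes this dependence. Pivots of orders one and two go back to Bunch and Parlett [13].

Section 2 fixes notation and shows that stability can fail. Section 3 proves the results in the table. Section 4 applies them to the SQP method.

## 2 Galerkin ROMs without Stabilization

### 2.1 Reduced Jacobians

Let the state space $H$ be a finite-dimensional real Hilbert space, and identify $R(y;x)$ with its Riesz representative. For a subspace $X$, let $P_X$ be the orthogonal projector. For an operator $T$, write $T_X=P_XT|_X$, with $\det T_{\{0\}}=1$. The symbol $X\ominus V$ denotes the orthogonal complement of $V$ in $X$.

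The Galerkin ROM on $X$ is

$$y_X(x)\in X,\qquad P_XR(y_X(x);x)=0.\tag{2.1}$$

If $A=R_y$ is the FOM Jacobian, then the reduced Jacobian is $A_X$. We set $\beta(X)=\sigma_{\min}(A_X)$.

A small example shows what can go wrong. Let $R(y;x)=(y_2-x^2,\ y_1-1-x)$ and $\widehat f=y_2+x$. Then $A$ is orthogonal. At $x=0$ the state, sensitivity and adjoint all lie in $X=\operatorname{span}\{(1,0)\}$. But (2.1) reads $x^2=0$, so the ROM has no solution for any $x\ne0$.

### 2.2 Loss of Stability for the Boussinesq PDE

In this subsection only, we work with the undiscretized equations of [1, Sec. 4.1], posed in the channel $\Omega=(0,1)^2$ with coordinates $\xi$. The velocity on the boundary is $U=(\xi_2(1-\xi_2),0)$. The temperature vanishes at the inflow, satisfies a homogeneous Neumann condition at the outflow, and has Robin data $u$ on the walls. The control $u$ ranges over a space of dimension $n$, and the objective is $\frac12\|v-v_d\|_{L^2}^2$ plus a control penalty.

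For $u=0$, the Poiseuille flow $v=U$ with temperature zero is a solution for all Reynolds, Grashof and Prandtl numbers.

**Theorem 2.1.** *There is $c_0>0$ such that the following holds for all sufficiently large $Re$ outside a discrete set. The Boussinesq Jacobian at the Poiseuille flow is an isomorphism. For every $V'\subset H_0^1(\Omega)^2$ with $\dim V'<c_0Re$, there is a smooth target $v_d$ for which the adjoint has pressure zero and velocity $z\ne0$, and the reduced Jacobian on*
$$(V'+\operatorname{span}\{z\})\times V^p\times V^T$$
*is singular for all pressure and temperature spaces $V^p,V^T$.*

Take $V'$ to be spanned by the velocity parts of the state and the sensitivities, and by the supremizers of their pressures. This space does not depend on $v_d$ and has dimension at most $2n+2$. Thus the first ROM constructed as in [1, Sec. 4.3] can be singular. Adding $o(Re)$ vectors chosen independently of the objective does not prevent this.

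**Proof:** Because the temperature is zero, the Jacobian is block triangular. Its temperature block is coercive. Its flow block is the Oseen system with the form
$$a(z,w)=Re^{-1}(\nabla z,\nabla w)+((U\cdot\nabla)z+(z\cdot\nabla)U,w).$$
On solenoidal fields this form defines $Re^{-1}I+K$, where $K$ is compact and independent of $Re$. This proves the first claim.

For solenoidal $z\in C_c^\infty(\Omega)^2$,
$$a(z,z)=Re^{-1}\|\nabla z\|^2+\int_\Omega(1-2\xi_2)z_1z_2 .$$
Fix a solenoidal $\zeta\in C_c^\infty(\Omega)^2$ with $\int\zeta_1\zeta_2=-1$. A multiple of the curl of $\chi\sin(k(\xi_1+\xi_2))$, with a cutoff $\chi$ and large $k$, will do. A copy $z$ of $\zeta$ rescaled to a square of side $h$ in $\{\xi_2<1/4\}$ satisfies
$$a(z,z)\le Re^{-1}\|\nabla\zeta\|^2-h^2/2+O(h^3).$$
This is negative for $h=2\|\nabla\zeta\|Re^{-1/2}$ and large $Re$. Disjoint squares therefore give a space of dimension at least $c_0Re$ on which $a$ is negative definite. Much smaller squares give a space of the same dimension on which it is positive definite.

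These two spaces contain nonzero fields $z_-$ and $z_+$ with $a(z_\pm,w)=0$ for all $w\in V'$. The two fields are linearly independent, so the segment between them contains a field $z\ne0$ with $a(z,z)=0$.

Define the smooth function $v_d$ by $(v_d-U,w)=a(w,z)$ for all $w\in H_0^1(\Omega)^2$. Then the adjoint has velocity $z$ and pressure zero. The vector $(z,0,0)$ satisfies the reduced linearized momentum equation by construction. It satisfies the other two equations because $z$ is solenoidal and the base temperature is zero. $\square$

## 3 Galerkin ROMs with Stabilization

This section concerns a single operator $A$ on $H$, and $x,y,z$ denote vectors of $H$. We assume

$$\|A^{-1}\|\le1/\sigma,\qquad\|A\|\le\kappa\sigma,\tag{3.1}$$

and we are given a subspace $V$ of dimension $r\ge1$.

For spaces $V\subset X\subset W$ with $A_X$ invertible, define
$$Z=X\ominus V,\qquad Y=W\ominus X,\qquad G=A_X^{-1}P_X,\qquad S=A-AGA .$$
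Then $\beta(X)=1/\|G\|$, and $GA$ is the identity on $X$. The operator $S$ vanishes on $X$ and has range in $X^\perp$, where it is the Schur complement of $A_X$. Hence

$$G=A^{-1}-A^{-1}SA^{-1},\qquad (S_{X^\perp})^{-1}=(A^{-1})_{X^\perp}.\tag{3.2}$$

For $\gamma>0$, define the weighted volume $\Phi(X)=\gamma^{-\dim X}|\det A_X|$. The determinant formulas of Schur and Jacobi give

$$\frac{\Phi(X\oplus L)}{\Phi(X)}=|\det(S/\gamma)_L|\quad(L\subset Y),\qquad\frac{\Phi(X\ominus L)}{\Phi(X)}=|\det(\gamma G)_L|\quad(L\subset Z).\tag{3.3}$$

### 3.1 Bases without Block Structure

In this subsection,
$$W=V+A^{-1}V+A^{-*}V,$$
so $\dim W\le3r$. A *move* changes $X$ in one of three ways:

- it adds a subspace of $Y$ of dimension one or two;
- it removes a subspace of $Z$ of dimension one or two;
- for unit vectors $z\in Z$ and $y\in Y$, it removes $z$ and adds a unit vector of $\operatorname{span}\{z,y\}$.

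Let $t=1.01$. We call $X$ *locally optimal* if $\Phi(X)>0$ and no move multiplies $\Phi$ by more than $t$.

**Lemma 3.1.** *If $|\det T_L|\le t$ for all subspaces $L$ of dimension one or two, then $\|T\|\le(1+\sqrt2)t<2.44$.*

**Proof:** Let $L$ be spanned by a leading pair of singular vectors of $T$, so that $\|T\|=\|T_L\|$. If $\dim L=1$, we are done. Otherwise, write $T_L=T_s+T_a$ with $T_s$ symmetric and $T_a$ skew. The one-dimensional subspaces give $\|T_s\|\le t$. In dimension two, $\det T_L=\det T_s+\|T_a\|^2$. Hence $\|T_a\|^2\le2t^2$. $\square$

**Lemma 3.2.** *If $X$ is locally optimal, then $\|G_Z\|\le2.44/\gamma$ and*

$$\|G\|\le\frac1\sigma\left\|\begin{pmatrix}1+2.44\,\gamma/\sigma&1.9\\1.9&2.44\,\sigma/\gamma\end{pmatrix}\right\|.\tag{3.4}$$

**Proof:** By (3.3) and Lemma 3.1,
$$\|S_Y\|\le2.44\gamma,\qquad\|G_Z\|\le2.44/\gamma.$$

Next, fix unit vectors $z\in Z$ and $y\in Y$, and write $A_X$ in an orthonormal basis whose last vector is $z$. For $u,w\in\operatorname{span}\{z,y\}$, replace the last trial vector by $u$ and the last test vector by $w$. Let $\tau(u,w)$ be the resulting determinant divided by $\det A_X$.

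The form $\tau$ is bilinear, and $\tau(z,z)=1$. Cramer's rule gives
$$p:=\tau(y,z)=\langle GAy,z\rangle,\qquad p':=\tau(z,y)=\langle G^*A^*y,z\rangle .$$
By Sylvester's determinant identity, the $2\times2$ matrix of $\tau$ has determinant of modulus
$$\Phi(X\ominus\mathbb Rz)\,\Phi(X\oplus\mathbb Ry)/\Phi(X)^2\le t^2 .$$
The third kind of move gives $|\tau(u,u)|\le t$ for unit $u$, so the symmetric part of this matrix has norm at most $t$. Its first column yields $|p+p'|/2\le\sqrt{t^2-1}$. As in Lemma 3.1, the skew part satisfies $|p-p'|/2\le\sqrt2\,t$. Thus $|p|,|p'|<1.6$. Since $y$ and $z$ were arbitrary,

$$\|P_ZGA|_Y\|\le1.6,\qquad\|P_ZG^*A^*|_Y\|\le1.6.\tag{3.5}$$

The remaining blocks of $G$ are controlled by the choice of $W$. Let $v,v'\in V$ be unit vectors. Then $x=A^{-1}v$ and $x'=A^{-*}v'$ lie in $X\oplus Y$ and have norm at most $1/\sigma$. We have $Gv=GAx=P_Xx+GAP_Yx$, so (3.5) gives
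$$\|P_ZGv\|\le\|P_Xx\|+1.6\|P_Yx\|\le1.9/\sigma .$$
In the same way, $\|P_ZG^*v'\|\le1.9/\sigma$. Finally, (3.2) gives
$$|\langle Gv,v'\rangle|=|\langle x,v'\rangle-\langle S_YP_Yx,P_Yx'\rangle|\le1/\sigma+2.44\gamma/\sigma^2 .$$
These estimates bound the four blocks of $G$ on $V\oplus Z$ and prove (3.4). $\square$

The search for a locally optimal space must start from positive volume. Algorithm 1 arranges this by a small perturbation, which is used only to select $X$.

> **Algorithm 1: Stabilization**
>
> 1. Compute $W$ and $A_W$.
> 2. Compute a polar decomposition $A_V=Q|A_V|$ with $Q$ orthogonal on $V$. Set $\delta=10^{-3}\sigma/\kappa$ and $\widetilde A=A+\delta QP_V$.
> 3. Set $\tilde\sigma=0.999\sigma$ and $\tilde\kappa=1.003\kappa$. Choose (a) $\gamma=\tilde\sigma$ or (b) $\gamma=2.5\tilde\kappa\tilde\sigma$.
> 4. Start with $X=V$. While some move multiplies the weighted volume of $\widetilde A$ by more than $t$, perform it.

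**Theorem 3.3.** *Algorithm 1 stops after $O(r\log(2\kappa))$ moves. It returns $X\supset V$ with*

*(a) $\dim X\le3r$ and $\beta(X)\ge\sigma/5$, for choice (a);*

*(b) $\dim X\le2r$ and $\beta(X)\ge\sigma/(8\kappa)$, for choice (b).*

**Proof:** The operator $\widetilde A$ satisfies (3.1) with $\tilde\sigma$ and $\tilde\kappa$. Both $\widetilde A-A$ and its adjoint have range in $V$, so $\widetilde A$ defines the same space $W$ as $A$.

The weighted volume starts at a value of at least $(\delta/\gamma)^r$ and never exceeds $\tilde\kappa^{3r}$. This bounds the number of moves. At termination, Lemma 3.2 applies to $\widetilde G=\widetilde A_X^{-1}P_X$.

For choice (a), the matrix in (3.4) is $\left(\begin{smallmatrix}3.44&1.9\\1.9&2.44\end{smallmatrix}\right)$, whose norm is less than $4.91$. Thus
$$\beta(X)\ge\tilde\sigma/4.91-\delta\ge\sigma/5.$$

For choice (b), the matrix is entrywise at most $\tilde\kappa\left(\begin{smallmatrix}7.1&1.9\\1.9&1\end{smallmatrix}\right)$, whose norm is less than $7.65\tilde\kappa$. Thus
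$$\beta(X)\ge\tilde\sigma/(7.65\tilde\kappa)-\delta\ge\sigma/(8\kappa).$$
If $\dim Z>r$, then some unit $z\in Z$ has $P_V\widetilde Gz=0$. This gives the contradiction
$$1=\|\widetilde A_X\widetilde Gz\|\le\tilde\kappa\tilde\sigma\|\widetilde G_Z\|\le2.44/2.5.\qquad\square$$

Step 1 requires $2r$ linear solves with $A$ or $A^*$. All later work involves matrices of order at most $3r$. In Step 4 it suffices to test the moves used in the proofs above, which are determined by leading singular pairs of $S_Y$, $G_Z$ and the two operators in (3.5).

The proofs use $1/\sigma$ only as a bound for $A^{-1}|_V$ and $A^{-*}|_V$, and $\kappa\sigma$ only as a bound for $A_W$. These norms are available after Step 1, so the algorithm needs no a priori constants.

### 3.2 Block Diagonal Bases

Let $H=H_1\oplus\dots\oplus H_q$ be an orthogonal decomposition into fields. A subspace $E$ is *split* if it is the sum of the spaces $E_i=E\cap H_i$. Split spaces are the ranges of block diagonal basis matrices.

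For an operator $T$ on a split space $E$, regard the block $T_{ij}=P_{E_i}T|_{E_j}$ as an edge from $j$ to $i$ of weight $\|T_{ij}\|$. Cycles have distinct vertices, and diagonal blocks are cycles of length one.

**Lemma 3.4.** *There is $C_q\ge1$, depending only on $q$, with the following property. If $|\det T_L|\le1$ for all split $L\subset E$, then the product of the weights on every cycle of length $\ell$ is at most $C_q^\ell$.*

**Proof:** Otherwise there is a sequence of such operators with unbounded cycle products. Compress each one to the span of leading singular pairs of the blocks on its offending cycle. This preserves the hypothesis and the weights on that cycle, and gives $\dim E_i\le2$. After passing to a subsequence, the dimensions are fixed and the largest geometric mean $\mu$ of the weights on a cycle tends to infinity.

We use a classical diagonal scaling [14]. Divide all weights by $\mu$, and let $w_i$ be the largest product of weights along a walk ending at $i$, the empty walk included. No cycle product now exceeds one, so $1\le w_i<\infty$. Moreover, $\|T_{ij}\|w_j\le\mu w_i$.

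Let $D=\bigoplus_i w_iI$ and $\widehat T=\mu^{-1}D^{-1}TD$. All blocks of $\widehat T$ have norm at most one, and some cycle has product one. Because $D$ commutes with $P_L$ for split $L$, we have $|\det\widehat T_L|\le\mu^{-\dim L}$. A subsequence therefore converges to an operator $T^0$ that has a cycle of nonzero blocks and satisfies $\det T^0_L=0$ for all nonzero split $L$.

Lemma 3.1, applied to all multiples of $T^0_{ii}$, shows that $T^0_{ii}=0$. Take a shortest cycle of nonzero blocks. No other nonzero block joins two of its vertices, since that would create a shorter cycle.

Choose one unit vector in each field on this cycle so that the matrix entries along the cycle are all nonzero. This is possible because a product of nonzero polynomials is nonzero. On the span $L$ of these vectors, $\det T^0_L$ is the product of those entries, up to sign. This is a contradiction. $\square$

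**Theorem 3.5.** *There is $c_q>0$, depending only on $q$, such that every split $V$ lies in a split space $X$ with*
$$\dim X_i\le\dim V_i+r\quad(i=1,\dots,q),\qquad\beta(X)\ge c_q\,\sigma/\kappa^q .$$
*In particular, $\dim X\le(q+1)r$.*

**Proof:** Scale $A$ so that $\sigma=1$. Take $W=H$ and $\gamma=3qC_q\kappa$. Let $X$ maximize $\Phi$ over the compact set of split spaces containing $V$. Since $\Phi(H)>0$, the operator $A_X$ is invertible. By (3.3), Lemma 3.4 applies to $\gamma G_Z$ and to $S_Y/\gamma$.

*Dimension.* Call a block of $G_Z$ large if its norm is at least $1/(2q\kappa)$. Cycle products of $G_Z$ are at most $(3q\kappa)^{-\ell}$, so the large blocks contain no cycle. Number the fields so that block $(i,j)$ can be large only if $i<j$.

If $\dim Z_j>r$, then there is a unit vector $z\in Z_1\oplus\dots\oplus Z_j$ with
$$Gz\perp V\oplus Z_1\oplus\dots\oplus Z_{j-1}.$$
The remaining components of $Gz$ involve only blocks $(i,l)$ with $i\ge j\ge l$, and none of these is large. Hence $\|Gz\|\le1/(2\kappa)$, which contradicts $z=A_XGz$.

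*Stability.* We may assume $Y\ne0$, and we omit the fields with $Y_i=0$. By (3.2), $\|S_Y^{-1}\|\le1$. Obtain $T$ from $S_Y$ by deleting all blocks of norm less than $1/(2q)$. Then $\|T-S_Y\|\le1/2$ and $\|T^{-1}\|\le2$.

Order the strongly connected components of the graph of $T$ so that $T$ is block triangular. Within a component with $q'$ fields, each nonzero block lies on a cycle of length $\ell\le q'$ whose other weights are at least $1/(2q)$. Its norm is therefore at most $(2q)^{\ell-1}(C_q\gamma)^\ell$. So the diagonal block belonging to this component has norm at most $K^{q'}$, where $K=2qC_q\gamma$.

Now suppose that $T=\left(\begin{smallmatrix}T_1&T_{12}\\0&T_2\end{smallmatrix}\right)$ with $\|T^{-1}\|\le2$. Then $\|T_i^{-1}\|\le2$, and hence $\|T_i\|\ge1/2$. Also $T_{12}=-T_1(T^{-1})_{12}T_2$. It follows that
$$\|T\|\le\max_i\|T_i\|+2\|T_1\|\|T_2\|\le4\|T_1\|\|T_2\|.$$
Induction over the components gives $\|T\|\le(4K)^q$. By (3.2), $\|G\|\le\frac32+(4K)^q$. Since $K=6q^2C_q^2\kappa$, the result follows. $\square$

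### 3.3 Optimality

For $d\ge r$, let $b_q(r,d,\kappa)$ be the largest number $b$ with the following property. For every $H$ with $q$ fields, every $A$ satisfying (3.1), and every nonzero split $V$ of dimension at most $r$, there is a split $X\supset V$ with $\dim X\le d$ and $\beta(X)\ge b\sigma$. The case $q=1$ is the unstructured one.

**Theorem 3.6.**

*(i) $b_q(r,d,\kappa)=0$ if $d<(q+1)r$.*

*(ii) $c_q\kappa^{-q}\le b_q(r,(q+1)r,\kappa)\le\kappa^{-q}$.*

*(iii) $1/(8\kappa)\le b_1(r,d,\kappa)\le1/\kappa$ if $2r\le d<3r$, and $1/5\le b_1(r,d,\kappa)\le1$ if $d\ge3r$.*

*(iv) If $q\ge2$ and $r\ge2$, then $b_q(r,d,\kappa)\to0$ as $\kappa\to\infty$, for every $d$.*

**Proof:** The lower bounds are Theorems 3.3 and 3.5, and $A=I$ gives $b_1\le1$.

One example gives the other upper bounds in (i)–(iii). Let $V,E_1,F_1,\dots,E_q,F_q$ be orthogonal copies of $\mathbb R^r$. Set $H_1=V\oplus E_1\oplus F_1$ and $H_i=E_i\oplus F_i$ for $i>1$. Let $A$ be the weighted cyclic shift
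$$V\xrightarrow{\,1\,}E_1\xrightarrow{\,\kappa\,}F_1\xrightarrow{\,1\,}E_2\xrightarrow{\,\kappa\,}\cdots\xrightarrow{\,\kappa\,}F_q\xrightarrow{\,1\,}V .$$
It satisfies (3.1) with $\sigma=1$. Every split $X\supset V$ has the form $V\oplus Z_1\oplus\dots\oplus Z_q$ with $Z_i\subset E_i\oplus F_i$. Suppose that $A_X$ is invertible.

(i) The operator $A_X$ maps $V\oplus Z_1\oplus\dots\oplus Z_{i-1}$ into $Z_1\oplus\dots\oplus Z_i$. Hence $\dim Z_i\ge r$ for all $i$.

(ii) Now $\dim Z_i=r$. Let $\binom{B_i}{C_i}$ be an orthonormal basis matrix of $Z_i$, with $r\times r$ blocks $B_i$ and $C_i$. After the block row of $V$ is moved to the end, $A_X$ is block bidiagonal with diagonal
$$B_1^T,\quad B_2^TC_1,\quad\dots,\quad B_q^TC_{q-1},\quad C_q.$$
The operator $A_Z$ is block bidiagonal with diagonal blocks $\kappa C_i^TB_i$. Jacobi's formula gives $|\det G_V|=|\det A_Z/\det A_X|=\kappa^{qr}$. Thus $\|G\|\ge\kappa^q$.

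(iii) Let $q=1$ and $\dim X<3r$. Let $\binom BC$ be an orthonormal basis matrix of the nonzero space $X^\perp\subset E_1\oplus F_1$. Then $(A^{-1})_{X^\perp}=B^TC/\kappa$ is invertible, and (3.2) gives
$$G_V=-\kappa B(B^TC)^{-1}C^T .$$
Take thin QR factorizations $B=Q_1R_1$ and $C=Q_2R_2$. The square matrix $R_1(B^TC)^{-1}R_2^T$ has determinant $1/\det(Q_1^TQ_2)$, whose modulus is at least one. Thus $\|G\|\ge\kappa$.

(iv) It suffices to treat $q=2$, since $A$ can be taken as the identity on any further fields. Let $H_1=H_2=\mathbb R^d$ and $D=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^d)$ with $\lambda>1$. Set
$$A=\begin{pmatrix}D^2&-D^4\\0&D^2\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}D^{-2}&I\\0&D^{-2}\end{pmatrix},\qquad V_1=V_2=\operatorname{span}\{D^{-1}\mathbf 1\},$$
where $\mathbf 1=(1,\dots,1)^T$. We may take $\sigma=1/2$ for all $\lambda$.

Let $X_1\oplus X_2\supset V$ have dimension at most $d$, and let $Q_i$ be the orthogonal projector onto $DX_i$. Then $Q_i\mathbf 1=\mathbf 1$ and $\operatorname{rank}Q_i<d$. The diagonal blocks of $G$ are $D^{-1}Q_iD^{-1}$, so its off-diagonal block is
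$$M=D^{-1}Q_1D^2Q_2D^{-1}.$$

Suppose that $M$ stays bounded for some choice of spaces along a sequence $\lambda\to\infty$. Pass to a subsequence with $Q_i\to Q_i^0$. Let $j$ be the largest index for which the unit vector $e_j$ is not fixed by both limit projectors. By symmetry, assume $Q_1^0e_j\ne e_j$. Put $J=\{j+1,\dots,d\}$.

Each vector $Q_i^0e_j$ vanishes on $J$ and has entry sum one. Hence there are indices $a<j$ and $b\le j$ with $(Q_1^0)_{aj}(Q_2^0)_{jb}\ne0$.

Expand the minor of $M$ with rows $\{a\}\cup J$ and columns $\{b\}\cup J$ by the Cauchy–Binet formula. The index set $\{j\}\cup J$ carries the strictly highest power of $\lambda$, and all minors of $Q_i$ are bounded by one. So this minor equals
$$\lambda^{2j-a-b}\big((Q_1^0)_{aj}(Q_2^0)_{jb}+o(1)\big),$$
which is unbounded. This contradiction shows that $\max_X\beta(X)\to0$ as $\lambda\to\infty$. Since $b_q$ is nonincreasing in $\kappa$, (iv) follows. $\square$

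By (iii) and (iv), stabilizing vectors that couple the fields can achieve a constant independent of $\kappa$, whereas no fixed number of block diagonal vectors can do so in general.

## 4 $\ell_1$-Merit Function SQP with Stabilized ROMs

We return to (1.1). Let $x_k$ be the iterates, $y_k=y(x_k)$, and $A_k=R_y(y_k;x_k)$.

**Assumptions 4.1.** *There are positive constants $\epsilon,L,\sigma$ such that the following hold for all $k$.*

*(i) The solution branch $y(\cdot)$ is continuous for $\|x-x_k\|\le\epsilon$. For $\|y-y_k\|\le\epsilon$ and $\|x-x_k\|\le\epsilon$, the derivatives of $R,\widehat f,\widehat c$ are bounded by $L$ and are $L$-Lipschitz.*

*(ii) $\|A_k^{-1}\|\le1/\sigma$.*

*(iii) The sequence $f(x_k)$ is bounded below, $c(x_k)$ is bounded, and $c'(x_k)$ has full row rank with singular values bounded away from zero.*

*(iv) The symmetric Hessian approximations $B_k$ are uniformly bounded and uniformly positive definite.*

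In contrast to [1, Assumptions 3.1], these conditions do not refer to the models $m_k,h_k$.

### 4.1 Model Properties

Given $X$, define $m_k(x)=\widehat f(y_X(x);x)$ and $h_k(x)=\widehat c(y_X(x);x)$. The next lemma is the usual contraction argument; compare [5].

**Lemma 4.2.** *Let Assumptions 4.1 (i) and (ii) hold, and set*
$$\eta=\min\{\epsilon,\sigma/(20L)\},\qquad\Delta=\sigma\eta/(20L).$$
*Suppose that $X$ contains $y_k$ and the range of $y'(x_k)$, and that $\beta(X)\ge\sigma/5$ for $A=A_k$. Then, for $\|x-x_k\|\le\Delta$, the ROM (2.1) has exactly one solution within distance $\eta$ of $y_k$. There is $M=M(\epsilon,L,\sigma,m)$ such that on this ball:*

*(i) $m_k,h_k$ have $M$-Lipschitz derivatives and agree with $f,c$ to first order at $x_k$;*

*(ii) $|f(x)-m_k(x)|$ and $\|c(x)-h_k(x)\|_1$ are at most $M\|R(y_X(x);x)\|$;*

*(iii) $y_X(x)=y(x)$ whenever $y(x)\in X$.*

**Proof:** Since $\sigma\le L$, we have $\Delta\le\eta$. For $\|y-y_k\|\le\eta$ and $\|x-x_k\|\le\Delta$, it follows that $\|R_y-A\|\le\sigma/10$. Hence
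$$y\mapsto y-A_X^{-1}P_XR(y;x)$$
is a contraction with constant $1/2$ on the $\eta$-ball about $y_k$ in $X$. It moves $y_k$ by at most $5L\Delta/\sigma=\eta/4$. So it has a unique fixed point in this ball, and that point lies within $\eta/2$ of $y_k$.

For $X=H$, the fixed point is $y(x)$, by continuity of the branch. Uniqueness then gives (iii).

The inverse of $(R_y)_X$ is bounded by $10/\sigma$. Thus $y_X'=-(R_y)_X^{-1}P_XR_x$ is bounded and Lipschitz, with constants depending only on $L$ and $\sigma$. Since $Ay'(x_k)=-R_x$ and $y'(x_k)$ has range in $X$, we get $y_X'(x_k)=y'(x_k)$. This proves (i).

Finally, $\|R_y-A\|\le\sigma/10$ implies $\|R(y_X(x);x)\|\ge0.9\sigma\|y_X(x)-y(x)\|$, which gives (ii). $\square$

### 4.2 Convergence

Define the merit functions and the error indicator
$$\phi=f+\rho_k\|c\|_1,\qquad\psi_k=m_k+\rho_k\|h_k\|_1,\qquad e_k(x)=(1+\rho_k)\|R(y_X(x);x)\|.$$
Set $\psi_k=e_k=\infty$ for $\|x-x_k\|>\Delta$. Fix $a,c_1,\omega\in(0,1)$, $\nu>0$, $\rho_{-1}>0$, and a positive sequence $\theta_k\to0$.

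Algorithm 2 is [1, Algorithm 4] with stabilized ROMs and step halving. The use of $\omega$ and $\theta_k$ to handle the unknown constant $M$ originates in [15].

> **Algorithm 2: Line-Search SQP with Stabilized ROMs (iteration $k$)**
>
> 1. Let $V_k$ be any space containing $y_k$ and the range of $y'(x_k)$, such as the space of [1, Sec. 4.3].
> 2. Solve $B_ks_k-c'(x_k)^T\lambda_{k+1}=-\nabla f(x_k)$, $c'(x_k)s_k=-c(x_k)$. Set $\rho_k=\rho_{k-1}$ if $\rho_{k-1}\ge\|\lambda_{k+1}\|_\infty+\nu$, and $\rho_k=2\|\lambda_{k+1}\|_\infty+\nu$ otherwise. Let $D_k=\nabla f(x_k)^Ts_k-\rho_k\|c(x_k)\|_1$.
> 3. Apply Algorithm 1(a) to $A_k$ and $V_k$. Build the models on the resulting space $X$.
> 4. Let $x_k^C=x_k+\alpha s_k$, with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $\pi_k:=\psi_k(x_k)-\psi_k(x_k^C)\ge-c_1\alpha D_k$.
> 5. If $e_k(x_k^C)^\omega>\min\{\theta_k,a\pi_k\}$, add $y(x_k^C)$ to $V_k$ and return to Step 3.
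> 6. Choose any $x_{k+1}$ with $\psi_k(x_{k+1})\le\psi_k(x_k^C)$ and $e_k(x_{k+1})^\omega\le\min\{\theta_k,a\pi_k\}$.

**Corollary 4.3.** *Let Assumptions 4.1 hold. Then every ROM in Algorithm 2 has dimension at most $3\dim V_k$, the number of refinements in Step 5 is bounded uniformly in $k$, and*
$$\lim_{k\to\infty}\|\nabla f(x_k)-c'(x_k)^T\lambda_{k+1}\|=0,\qquad\lim_{k\to\infty}\|c(x_k)\|_1=0 .$$

**Proof:** Theorem 3.3(a) gives the dimension bound and shows that Lemma 4.2 applies to every model. We can now follow the argument of [1].

The assumptions bound $s_k$ and $\lambda_{k+1}$. Once $\rho_k-\nu$ is positive, each update at least doubles it, so $\rho_k$ is bounded and eventually constant. Step 2 gives

$$-D_k\ge s_k^TB_ks_k+\nu\|c(x_k)\|_1 .\tag{4.1}$$

By Lemma 4.2(i), for $\alpha\le1$ with $\alpha\|s_k\|\le\Delta$,
$$\psi_k(x_k+\alpha s_k)\le\psi_k(x_k)+\alpha D_k+C\alpha^2\|s_k\|^2,$$
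where $C$ is independent of $k$ and $X$. Hence Step 4 returns $\alpha\ge2^{-J}$ for a fixed $J$.

The direction $s_k$ does not change during refinement, so $x_k^C$ is always one of $J+1$ points. By Lemma 4.2(iii), a point whose state has been added has $e_k=0$ and is not rejected again. There are therefore at most $J+1$ refinements. Step 6 can then be satisfied by $x_{k+1}=x_k^C$.

Since $\theta_k\to0$, we have $Me_k(x_{k+1})\le e_k(x_{k+1})^\omega\le a\pi_k$ for large $k$. Lemma 4.2(ii) and $\psi_k(x_k)=\phi(x_k)$ give
$$\phi(x_{k+1})\le\psi_k(x_k^C)+a\pi_k=\phi(x_k)-(1-a)\pi_k .$$
Thus $\sum_k\pi_k<\infty$, and so $D_k\to0$. By (4.1), $c(x_k)\to0$ and $s_k\to0$. The first equation in Step 2 completes the proof. $\square$

## 5 Conclusions

Snapshots and pressure supremizers do not guarantee a nonsingular Galerkin ROM for the Boussinesq equations. For any invertible Jacobian, tripling the basis restores the full order inf-sup constant up to a factor of five. Doubling it restores stability with a loss of order $\kappa$, and block diagonal bases require the factor $q+1$ with a loss of order $\kappa^q$. These sizes and orders cannot be improved. With stabilized ROMs, the model hypotheses needed for the convergence of the SQP method of [1] follow from hypotheses on the FOM.

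Several questions remain. The constants $5$ and $8$ have not been optimized. Theorem 3.5 is an existence result, with $c_q$ obtained by compactness, and the rate in Theorem 3.6(iv) is not determined. The examples in Theorem 3.6 are general matrices, so Boussinesq Jacobians may allow smaller enlargements. Algorithm 2 uses a radius $\Delta$ that depends on FOM constants. Finally, we report no numerical experiments, and it remains to be seen how many vectors Algorithm 1 adds in practice.

## References

1. D. S. Grundvig and M. Heinkenschloss. A generalized $\ell_1$-merit function SQP method using function approximations with tunable accuracy. arXiv:2507.06199, 2025.
2. G. Rozza and K. Veroy. On the stability of the reduced basis method for Stokes equations in parametrized domains. *Comput. Methods Appl. Mech. Engrg.* 196, 2007.
3. F. Ballarin, A. Manzoni, A. Quarteroni, and G. Rozza. Supremizer stabilization of POD–Galerkin approximation of parametrized steady incompressible Navier–Stokes equations. *Int. J. Numer. Methods Engrg.* 102, 2015.
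4. A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Math. Comp.* 28, 1974.
5. F. Brezzi, J. Rappaz, and P.-A. Raviart. Finite dimensional approximation of nonlinear problems, Part I. *Numer. Math.* 36, 1980.
6. P. Ciarlet, Jr. T-coercivity: application to the discretization of Helmholtz-like problems. *Comput. Math. Appl.* 64, 2012.
7. Y. Maday, A. T. Patera, and D. V. Rovas. A blackbox reduced-basis output bound method for noncoercive linear problems. *Stud. Math. Appl.* 31, 2002.
8. W. Dahmen, C. Plesken, and G. Welper. Double greedy algorithms: reduced basis methods for transport dominated problems. *ESAIM Math. Model. Numer. Anal.* 48, 2014.
9. S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.
10. L. Schork and J. Gondzio. Rank revealing Gaussian elimination by the maximum volume concept. arXiv:1802.02746, 2018.
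11. A. Damle, S. Glas, A. Townsend, and A. Yu. How to reveal the rank of a matrix? arXiv:2405.04330, 2024.
12. V. Mehrmann and F. Poloni. Doubling algorithms with permuted Lagrangian graph bases. *SIAM J. Matrix Anal. Appl.* 33, 2012.
13. J. R. Bunch and B. N. Parlett. Direct methods for solving symmetric indefinite systems of linear equations. *SIAM J. Numer. Anal.* 8, 1971.
14. M. Fiedler and V. Pták. Diagonally dominant matrices. *Czechoslovak Math. J.* 17, 1967.
15. D. P. Kouri, M. Heinkenschloss, D. Ridzal, and B. G. van Bloemen Waanders. Inexact objective function evaluations in a trust-region algorithm for PDE-constrained optimization under uncertainty. *SIAM J. Sci. Comput.* 36, 2014.
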